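# CORRELATION-AWARE SUPPORT RECOVERY OF GAUSSIAN SOURCES: THE SHARP COHERENCE LIMIT AND THE NUMBER OF SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study recovery of the common support of $D$ independent Gaussian sources, with unknown variances in $[1,\kappa]$, from $L$ noiseless snapshots $y[l]=Ax[l]$. The matrix $A\in\mathbb R^{M\times N}$ is fixed, has $N>M^2$ unit-norm columns, and has coherence at most $\mu$. Pal and Vaidyanathan proved that a nonnegative LASSO on the sample correlation has exponentially small error probability when $D<\frac12(1+\mu^{-2})$. We extend this to every support with $D<\mu^{-2}$, and show that on some matrices no decoder works for every support at $D=\mu^{-2}$.

The number of snapshots need not blow up near this limit. For known $D\le\mu^{-2}-1$, a new decoder reaches error probability $\delta\le1/8$ with $O((1+\kappa D\mu^2)^2\log(D/\delta))$ snapshots, whatever $M$ and $N$ are. It runs in polynomial time if $L\ge D$. This count is minimax optimal up to constants when $D\ge16\mu^{-3/2}$ and $\kappa D\mu^2\ge1/2$.

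Past the limit, for known $D$ between $\mu^{-2}$ and $c_0/(\mu^4\log N)$, a randomized convex program recovers most supports from $O(\kappa^2(D\mu^2+\log N)^2\log N)$ snapshots. This order is optimal when $\mu^2=O(1/M)$ and $D\ge16M\log N$.

***Index Terms*** — Support recovery, multiple measurement vectors, coherence, Khatri-Rao product, minimax sample complexity.

## 1. INTRODUCTION

In the multiple measurement vector (MMV) problem, sparse vectors with a common support are observed through one matrix $A$. If the sources are uncorrelated, their powers are seen through the Khatri-Rao product $A\odot A$, whose coherence is at most $\mu^2$. Pal and Vaidyanathan [1], [2] built a LASSO on this observation. For Gaussian sources and $D<\frac12(1+\mu^{-2})$, the main theorem of [1] bounds its failure probability by $\alpha\gamma^{-L}$. The exponent $\log\gamma$ obtained there is $O(\kappa^{-2}D^{-4})$ in the worst case.

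This paper determines how large $D$ can be under a coherence assumption alone, and how many snapshots are needed.

- Theorem 1 extends the guarantee for the same LASSO to $D<\mu^{-2}$. The exponent is of order $(1+\kappa D\mu^2)^{-2}$ while $D\mu^2$ stays away from 1.
- Theorem 2, the main result, keeps this exponent all the way to $D\le\mu^{-2}-1$ and removes all dependence on $M$ and $N$. It uses a different decoder, which knows $D$.
- Theorem 3 reaches $D$ of order $\mu^{-4}/\log N$ for most supports, again with $D$ known.
- Theorem 4 gives the lower bounds, including impossibility at $D=\mu^{-2}$.

Average-case analyses of greedy and mixed-norm methods [3], [4] also reach sparsity of order $\mu^{-2}$. They need either small $\kappa D\mu^2$ or linearly independent active columns, and we assume neither. Likelihood-based guarantees are given in [5] through restricted singular values of $A\odot A$, and in [6] through coherence as $L\to\infty$.

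The closest explicit snapshot bounds concern random matrices. Fengler et al. [7] reach $D$ of order $M^2/\log^2(eN/M^2)$. Their exact recovery theorem uses a combinatorial likelihood search and, for $D\ge M$, order $\kappa^2(D/M)^2\log^2(N/D)\log N$ snapshots. Ramesh, Murthy and Tyagi [8] obtain the optimal order $(D/M)^2\log N$, but draw a new matrix for each snapshot. For $M\log N\lesssim D\lesssim M^2/\log N$, Theorem 3 attains that order on most supports with any one fixed matrix of coherence $O(M^{-1/2})$.

Standard results on random supports [9], [10], [11] do not give Theorem 3. They need $D\|A\odot A\|^2=O(N)$, which forces $D=O(M)$. Their recovery statements also use random signs, whereas powers are positive.

*Notations:* Subscripts by index sets denote submatrices and subvectors, and $1_U$ is the indicator vector of $U$. The all-ones vector and matrix are $\mathbf 1$ and $J$. The positive and negative parts of a vector are $v_+$ and $v_-$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order. The symbols $c,c_0,C_0$ denote positive absolute constants.

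## 2. REVIEW OF THE CORRELATION AWARE MODEL

We observe
$$y[l]=Ax[l],\qquad 1\le l\le L, \tag{1}$$
under the following assumptions.

**A1** The $x[l]$ are i.i.d. $\mathcal N(0,\operatorname{diag}(r))$. The vector $r$ has support $S$ with $|S|=D\ge1$, and $1\le r_j\le\kappa$ on $S$.

**A2** $N>M^2$.

**A3** The columns $a_j$ have unit norm, and $|a_i^\top a_j|\le\mu\le1$ for $i\ne j$.

The unit norms and the lower bound 1 on the variances are normalizations. None of our decoders uses $\kappa$. We write $P_e$ for the probability, over the sources, that a decoder fails to return $S$.

Put $\phi_j=a_j\otimes a_j$, $\Phi=[\phi_1\cdots\phi_N]=A\odot A$, $G=\Phi^\top\Phi$ and $E=G-I$. Let $R=A\operatorname{diag}(r)A^\top$ and $\hat R=\frac1L\sum_ly[l]y[l]^\top$. Then
$$z\triangleq\operatorname{vec}\hat R=\Phi r+e,\qquad e=\operatorname{vec}(\hat R-R). \tag{2}$$
The decoder of [1] returns the support of the solution of
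$$\min_{v\ge0}\ \tfrac12\|\Phi v-z\|_2^2+h\|v\|_1. \tag{3}$$

**Consequences of the Coherence Bound:** Since $G_{ij}=(a_i^\top a_j)^2$, the entries of $E$ lie in $[0,\mu^2]$. Their nonnegativity is what gains the factor of two over [1]. We also use Welch's inequality [12]: if the columns indexed by $U$ lie in a subspace of dimension at most $d$, then
$$1_U^\top G1_U=\|A_UA_U^\top\|_F^2\ge|U|^2/d. \tag{4}$$

Under A2, $\operatorname{rank}G\le M(M+1)/2\le3N/4$. Hence $N+N^2\mu^4\ge\|G\|_F^2\ge N^2/\operatorname{rank}G\ge4N/3$, that is, $N\mu^4\ge1/3$. With Cauchy-Schwarz this gives, for every $j$,
$$\sum_iG_{ij}^2\le4N\mu^4,\qquad\sum_iG_{ij}\le2N\mu^2. \tag{5}$$
Among the upper bounds, only Theorem 3 uses A2.

## 3. ANALYSIS OF THE DECODERS

We first give sufficient conditions for a generalization of (3) to succeed. For a positive definite matrix $\Omega$ and an index set $B$, consider
$$\min_v\ \tfrac12(\Phi v-z)^\top\Omega(\Phi v-z)+h\sum_{j\notin B}v_j-h\sum_{j\in B}v_j\quad\text{subject to } v_j\ge0\ \ (j\notin B). \tag{6}$$
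Its output is $\{j\notin B:\hat v_j>0\}\cup\{j\in B:\hat v_j>2h\}$, where $\hat v$ is the minimizer. The choice $\Omega=I$, $B=\emptyset$ gives (3).

Let $H=\Phi^\top\Omega\Phi$ and $T=S\cup B$. Let $s\in\{\pm1\}^T$ equal $-1$ exactly on $B$. When $H_{TT}$ is invertible, define for every $j$
$$d_j=H_{TT}^{-1}(H-I)_{Tj},\qquad w_j=\Omega(\phi_j-\Phi_Td_j),\qquad t_j=r_j+w_j^\top e+h\,d_j^\top s. \tag{7}$$
The next lemma is the witness argument of Fuchs [13] and Wainwright [14].

**Lemma 1.** *Suppose $H_{TT}$ is invertible, $t_j>h$ on $S$, and $t_j<h$ off $S$. Then (6) has a unique minimizer, and its output is $S$.*

*Proof.* Set $\hat v_T=r_T+H_{TT}^{-1}(\Phi_T^\top\Omega e-hs)$ and $\hat v=0$ off $T$. By (7), $\hat v_j=t_j-hs_j$ on $T$, so $\hat v$ is feasible and yields the output $S$. The gradient of the objective at $\hat v$ vanishes on $T$ and equals $h-t_j$ at $j\notin T$. Moving to a feasible $v$ therefore increases the objective by
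$$\sum_{j\notin T}(h-t_j)v_j+\tfrac12(v-\hat v)^\top H(v-\hat v),$$
which is positive unless $v=\hat v$. $\square$

**Lemma 2.** *Let $D\mu^2<1$ and let $T$ be any set of $D$ indices. Then $\frac12I\preceq G_{TT}\preceq2I$, and the entries of $q(T)\triangleq G_{TT}^{-1}\mathbf 1$ lie in $[0,1]$.*

*Proof.* For $v\in\mathbb R^T$,
$$v^\top E_{TT}v\ge-2\mu^2\|v_+\|_1\|v_-\|_1\ge-\tfrac12\mu^2\|v\|_1^2\ge-\tfrac12\|v\|_2^2.$$
The row sums of $E_{TT}$ are below 1, which gives the upper bound. It also makes $q\mapsto\mathbf 1-E_{TT}q$ a contraction of $[0,1]^T$ into itself in the maximum norm. The fixed point is $q(T)$. $\square$

### 3.1. Concentration Inequalities

Define the seminorm $\|w\|_R=(w^\top(R\otimes R)w)^{1/2}$. It satisfies $\|\phi_j\|_R=a_j^\top Ra_j$ and $\|w\|_R\le\|R\|\,\|w\|_2$. The following is the usual weighted chi-square bound [15].

**Lemma 3.** *If $w$ is fixed, $\|w\|_R\le\rho$, and $\rho,t>0$, then*
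$$\mathcal P(w^\top e\ge t)\le\exp\Big(-\frac{Lt^2}{4\rho(\rho+t)}\Big).$$

*Proof.* Write $w=\operatorname{vec}Y$, and let $\lambda_i$ be the eigenvalues of the symmetric part of $R^{1/2}YR^{1/2}$. Then $\sum\lambda_i^2\le\rho^2$, and $Lw^\top e$ is distributed as $\sum_{l,i}\lambda_i(\xi_{li}^2-1)$ with independent standard normal $\xi_{li}$. For $|u|<1/2$ we have $\log\mathbb E\exp(u(\xi^2-1))\le u^2/(1-2|u|)$. The probability is thus at most $\exp(-Lut+Lu^2\rho^2/(1-2u\rho))$ for $0<u<1/(2\rho)$. Take $u=t/(2\rho(\rho+t))$. $\square$

We quote two results of Tropp. The first is the moment bound for random principal submatrices in [9], followed by Markov's inequality. The second is a form of the matrix Chernoff bound [16].

**Lemma 4.** *(a) Let $F$ be a symmetric $N\times N$ matrix with zero diagonal. Let $T$ contain each index independently with probability $\pi$, and let $k\ge\max\{2,2\log N\}$. With probability at least $1-e^{-k}$,*
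$$\|F_{TT}\|\le C_0\Big(k\max_{i,j}|F_{ij}|+\sqrt{\pi k}\,\max_j\|F_{\cdot j}\|_2+\pi\|F\|\Big).$$

*(b) Let $X_i$ be independent $n\times n$ random matrices with $0\preceq X_i\preceq aI$ and $\sum\mathbb EX_i\preceq mI$. For $k>0$, $\|\sum X_i\|\le2m+ak$ with probability at least $1-ne^{-k}$.*

### 3.2. Probability of Support Recovery by the LASSO

From now on, $\beta\triangleq1+\kappa D\mu^2$.

**Theorem 1.** *Assume A1, A3, $D<\mu^{-2}$ and $0<h<1$. Put $\theta=\min\{h(1-D\mu^2),\,1-h\}$. For every support, the LASSO (3) satisfies*
$$P_e\le N\exp\Big(-\frac{\theta^2L}{80\beta^2}\Big).$$

*Proof.* Here $T=S$, $s=\mathbf 1$ and $d_j=G_{SS}^{-1}E_{Sj}$. By Lemma 2,
$$d_j^\top s=E_{jS}\,q(S)\in[0,D\mu^2],\qquad\|\Phi_Sd_j\|_2^2=E_{jS}G_{SS}^{-1}E_{Sj}\le2D\mu^4.$$
Also $a_j^\top Ra_j\le r_j+\kappa D\mu^2$, and $\|R\|\le\kappa(1+D\mu)$ by Gershgorin's theorem. Since $\sqrt D\mu<1$,
$$\|w_j\|_R\le r_j+\kappa D\mu^2+\kappa(1+D\mu)\sqrt{2D}\,\mu^2\le r_j+4\kappa D\mu^2.$$

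Lemma 1 applies if $w_j^\top e<\theta$ for $j\notin S$ and $-(w_j/r_j)^\top e<\theta$ for $j\in S$. Each of these $N$ vectors has seminorm at most $4\beta$. Lemma 3 and a union bound finish the proof. $\square$

Every pair $(D,h)$ allowed in [1] is allowed here.

### 3.3. Probability of Support Recovery up to the Coherence Limit

The exponent in Theorem 1 vanishes as $D\mu^2\to1$. The loss comes from supports whose columns are nearly orthonormal. The decoder below locates such supports approximately from the geometry of the columns, and then lets the data choose among them. Assume $D\le\mu^{-2}-1$.

**Step 1 (subspace).** Find $V=\operatorname{range}A_S$, and let $\Pi$ be its orthogonal projector. If $L\ge D$, then $V$ is almost surely the span of the snapshots, as in MUSIC [17]. If $L<D$, intersect all the spaces $\operatorname{range}A_T$, $|T|=D$, that contain $y[1]$. This gives $V$ almost surely, because $y[1]$ avoids any given finite family of proper subspaces of $V$.

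Discard the columns outside $V$, and restrict all notation to the $K$ that remain. Almost surely these form a fixed set containing $S$. By (4), $K^2/D\le K+K(K-1)/(D+1)$, so
$$K\le D^2. \tag{8}$$
If $D\mu^2\le1/2$, solve (3) with $h=1/2$ and stop.

**Step 2 (ordering).** Let $W=\mu^2J-E$, whose entries lie in $[0,\mu^2]$. By (4), every set $U$ satisfies
$$1_U^\top W1_U=\mu^2|U|^2-1_U^\top G1_U+|U|\le|U|.$$
So every nonempty $U$ contains an $i$ with $\sum_{j\in U}W_{ij}\le1$. Remove such indices one at a time, and number the columns in the order of removal. This is a weighted form of the smallest-last ordering of a graph [18].

Let $f_i$ have entries $W_{ij}$ for $j\ge i$ and zero for $j<i$. By construction, $f_i^\top\mathbf 1\le1$.

**Step 3 (candidates).** Form $z$ and $\hat R$ from the first $\lfloor L/2\rfloor$ snapshots. With $\lambda=1/150$, put
$$\mathcal F=\{v\ge0:\ \|\Phi^\top(\Phi v-z)\|_\infty\le\lambda,\ \ \mu^2|\mathbf 1^\top v-\operatorname{tr}\hat R|\le\lambda\}.$$
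For each $i$, maximize $f_i^\top v$ over $\mathcal F$, and let $T_i$ be the set where the maximizer exceeds $1/2$. Call $T_i$ a *candidate* if $|T_i|=D$ and $\mathcal F$ contains a vector supported in $T_i$.

**Step 4 (selection).** For each candidate $T$ put
$$n(T)=\mu^{-2}-\mathbf 1^\top q(T),\qquad u(T)=\frac{\operatorname{vec}\Pi-\Phi_Tq(T)}{n(T)}.$$
Lemma 2 gives $n(T)\ge1$. Form $z'$ from the remaining snapshots. Examine the candidates in order of nonincreasing $n(T)$, and return the first with $u(T)^\top z'<1/8$. If any step cannot be carried out, declare failure.

**Lemma 5.** *If $r\in\mathcal F$, then $S$ is a candidate.*

*Proof.* For $v\in\mathcal F$ put $\Delta=v-r$, $m=\|\Delta\|_\infty$ and $\nu=\|\Delta_-\|_1$. Then $\Delta_-$ is supported in $S$, and
$$\|G\Delta\|_\infty\le2\lambda,\qquad\mu^2|\mathbf 1^\top\Delta|\le2\lambda. \tag{9}$$
Since $\Delta=G\Delta-E\Delta$ and $\|E\Delta\|_\infty\le\mu^2\max\{\|\Delta_+\|_1,\nu\}$, we get
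$$m\le\mu^2\nu+4\lambda. \tag{10}$$
It suffices to show $m<1/2$ for one of the maximizers, for then $T_i=S$. There are two cases.

*Case 1: $f_i^\top1_S>2/3$ for some $i$.* Take the maximizer for this $i$, so that $f_i^\top\Delta\ge0$. The mass of $f_i$ outside $S$ is below $1/3$. Also $0\le\Delta_j+m\le2(m-(\Delta_-)_j)$ for every $j$. Therefore
$$0\le f_i^\top\Delta\le\frac m3-\frac{2m}3+\mu^2\sum_{j\in S}(\Delta_j+m)\le-\frac m3+2(m-\mu^2\nu).$$
By (10), $m\le24\lambda<1/2$.

*Case 2: $f_i^\top1_S\le2/3$ for all $i$.* If $i$ is the $t$-th largest index in $S$, then
$$\sum_{j\in S,\,j\ge i}E_{ij}=t\mu^2-f_i^\top1_S\ge(t\mu^2-\tfrac23)_+.$$
Sum over $t=1,\dots,D$ and bound the sum below by the integral over $[0,D]$. With $x=D\mu^2\le1$, this gives $\mu^21_S^\top E1_S\ge(x-\frac23)_+^2$. Hence
$$\mu^21_S^\top W1_S\le x^2-(x-\tfrac23)_+^2\le\tfrac89.$$

Now $\Delta=W\Delta+(G-\mu^2J)\Delta$, so (9) gives $(\Delta_-)_j\le m(W1_S)_j+4\lambda$. Summing over $S$ yields $\mu^2\nu\le\frac89m+4\lambda$. By (10), $m\le72\lambda<1/2$ for every $v\in\mathcal F$. $\square$

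The last assertion of the next lemma is the reason for the order used in Step 4.

**Lemma 6.** *Suppose $r\in\mathcal F$. Then $u(S)^\top\Phi r=0$, and $u(T)^\top\Phi r>1/4$ for every candidate $T\ne S$. Moreover, $\|u(T)\|_R\le4\kappa$ whenever $n(T)\ge n(S)$.*

*Proof.* We have $u(T)^\top\phi_j=(1-G_{jT}q(T))/n(T)$. This is zero for $j\in T$. It is at least $\mu^2$ for $j\notin T$, since $q(T)\ge0$. Thus $u(S)^\top\Phi r=0$, and
$$u(T)^\top\Phi r\ge\omega\triangleq\mu^2\sum_{j\notin T}r_j.$$

Let $T\ne S$ be a candidate, take $v\in\mathcal F$ supported in $T$, and put $\Delta=v-r$. Since $S\setminus T$ is nonempty, $\|\Delta\|_\infty\ge1$. By (9), $\|G_{TT}\Delta_T\|_\infty\le2\lambda+\omega$, so Lemma 2 gives $\|\Delta_T\|_1\le2D(2\lambda+\omega)$. Hence
$$1\le\|\Delta\|_\infty\le2\lambda+\mu^2\|\Delta\|_1\le6\lambda+3\omega,$$
and $\omega>1/4$.

For the last assertion, expanding the square gives
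$$\|n(T)u(T)\|_2^2=\dim V-\mathbf 1^\top q(T)\le n(T).$$
Next,
$$\operatorname{vec}(A_SA_S^\top)=\operatorname{vec}\Pi-n(S)u(S)+\Phi_S(\mathbf 1-q(S)).$$
By Lemma 2, the last term has squared norm at most $2(D-\mathbf 1^\top q(S))\le2n(S)$. So
$$\|R\|\le\kappa\big(1+\sqrt{n(S)}+\sqrt{2n(S)}\big)\le4\kappa\sqrt{n(S)},$$
and $\|u(T)\|_R\le4\kappa\sqrt{n(S)/n(T)}$. $\square$

**Theorem 2.** *Assume A1, A3 and $D\le\mu^{-2}-1$, with $D$ known. For every support, the decoder above satisfies*
$$P_e\le6D^2\exp\Big(-\frac{cL}{(1+\kappa D\mu^2)^2}\Big).$$
*If $L\ge D$, it needs only linear algebra and either one LASSO or at most $2D^2$ linear programs. If $L<D$, Step 1 is an exhaustive search.*

*Proof.* If $D\mu^2\le1/2$, apply Theorem 1 with $\theta\ge1/4$, and use (8).

Otherwise $\kappa\le2\beta$. We may assume $L\ge2$, since the bound is trivial for $L=1$ when $c\le1$. We have $\|\phi_j\|_R\le2\kappa$ and $\mu^2\|\operatorname{vec}I\|_R\le\mu^2\operatorname{tr}R\le\kappa$. By Lemma 3, $r\in\mathcal F$ except with probability $2(K+1)\exp(-cL/\beta^2)$.

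Condition on the first half of the snapshots, with $r\in\mathcal F$. By Lemma 5, $S$ is on the list. Every candidate up to and including $S$ has $\|u(T)\|_R\le4\kappa$ by Lemma 6. By Lemma 3, all of these satisfy $|u(T)^\top(z'-\Phi r)|<1/8$, except with probability $2K\exp(-cL/\beta^2)$. In that event Lemma 6 shows that the candidates before $S$ are rejected and $S$ is accepted. Finally, $4K+2\le6D^2$. $\square$

### 3.4. Probability of Support Recovery beyond the Coherence Limit

For $D\ge\mu^{-2}$ we use (6) with $h=1/2$ and
$$p=\frac DN,\qquad\eta=5D\mu^4,\qquad b=2D\mu^2+\log N,$$
$$\bar R=pAA^\top+(\log N)I,\qquad\Omega=\big(I+\eta b^{-2}\bar R\otimes\bar R\big)^{-1}.$$
The decoder places each index in $B$ independently with probability $p/(1+p)$.

The weight $\Omega$ damps the directions in which $\hat R$ fluctuates most. The set $B$ makes the sign vector $s$ random. Embedding fixed signs in random ones is a proof device in [19]; here the decoder performs the embedding.

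**Lemma 7.** *Assume A2, A3 and $\mu^{-2}\le D\le c_0/(\mu^4\log N)$, with $c_0$ small enough. Let $S$ be a uniformly random $D$-set, independent of $B$. With probability at least $1-1/N$, the matrix $H_{TT}$ is invertible, and for all $j$, all $\kappa$ and all variances allowed by A1,*
$$|d_j^\top s|\le\tfrac12,\qquad\|w_j\|_R\le50\kappa b.$$

*Proof.* First let $S$ contain each index independently with probability $p$. An index then lies in $S\setminus B$ with probability $p/(1+p)$, and in $B$ with the same probability. So $T$ is an independent sample of rate at most $2p$, and given $T$ the signs $s_j$ are independent and uniform.

Put $k=6\log N$ and $\tau=\sqrt{k\eta}\le\sqrt{30c_0}$. For small $c_0$, the hypothesis gives $\tau\le1$, $\mu^2\le\eta$ and $k\le D$. By (5), $a_j^\top\bar Ra_j\le b$ and $p(G^2)_{jj}\le\eta$.

*Invertibility.* The norm of $H$ can be too large for Lemma 4(a), so we pass to a smaller matrix. Let
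$$X=\eta b^{-2}\bar R\otimes\bar R+(p/\tau)\Phi\Phi^\top,\qquad H_0=\Phi^\top(I+X)^{-1}\Phi\preceq H.$$
Then $\phi_j^\top X\phi_j\le2\eta/\tau$ and $0\preceq G-H_0\preceq\Phi^\top X\Phi$. Hence all entries of $G-H_0$ are at most $2\eta/\tau$ in modulus. Moreover,
$$(p/\tau)H_0^2\preceq\Phi^\top X(I+X)^{-2}\Phi,$$
and the right side is dominated both by $H_0$ and by $\Phi^\top X\Phi$. So $\|H_0\|\le\tau/p$ and $(H_0^2)_{jj}\le2\eta/p$.

The off-diagonal part $F$ of $H_0$ thus has entries at most $3\eta/\tau$ in modulus and column norms at most $\sqrt{2\eta/p}$. Also $\|F\|\le\tau/p$, since $F$ is a difference of two positive semidefinite matrices of at most that norm. Lemma 4(a) gives $\|F_{TT}\|\le7C_0\tau$, except with probability $e^{-k}$. The diagonal entries of $H_0$ are at least $1-\tau$. For small $c_0$ we conclude that $H_{TT}\succeq\frac12I$.

*Size of $T$.* Apply Lemma 4(b) to the indicators $1_{\{i\in T\}}$, and to their products with $\bar R^{-1/2}a_ia_i^\top\bar R^{-1/2}\preceq I/\log N$. Except with probability $(1+M)e^{-k}$,
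$$|T|\le4D+k\le5D,\qquad A_TA_T^\top\preceq10\bar R. \tag{11}$$
In particular $\|E_{Tj}\|_2^2\le\eta$ for all $j$.

*The sign term.* Put $\Psi=\Omega^{1/2}\Phi_T$ and $g_j=(\Omega^{-1/2}-\Omega^{1/2})\phi_j$. Then
$$\|g_j\|_2^2=\phi_j^\top\Omega^{-1}\phi_j-2+\phi_j^\top\Omega\phi_j\le\eta,\qquad d_j=(\Psi^\top\Psi)^{-1}(E_{Tj}-\Psi^\top g_j).$$
It follows that $\|\Psi d_j\|_2\le(\sqrt2+1)\sqrt\eta$ and $\|d_j\|_2\le4\sqrt\eta$. The $d_j$ depend only on $T$. Hoeffding's inequality therefore gives $|d_j^\top s|\le4\sqrt2\,\tau\le1/2$ for all $j$, except with probability $2Ne^{-k}$.

*The fluctuation term.* By (11), $R\preceq10\kappa\bar R$, so $R\otimes R\preceq100\kappa^2b^2\eta^{-1}\Omega^{-1}$. Since $w_j=\phi_j-\Omega^{1/2}(g_j+\Psi d_j)$,
$$\|w_j\|_R\le10\kappa b+10\kappa b\,\eta^{-1/2}\cdot4\sqrt\eta=50\kappa b.$$

The exceptional probabilities add up to at most $4N^{-5}$. Finally, condition on $|S|=D$. This event has probability at least $1/(N+1)$, because $D$ is the mode of $|S|$. The exceptional probability becomes at most $4(N+1)N^{-5}\le1/N$. $\square$

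**Theorem 3.** *Assume A1–A3 and $\mu^{-2}\le D\le c_0/(\mu^4\log N)$, with $D$ known. Let $S$ be a uniformly random $D$-set, independent of $B$. With probability at least $1-1/N$ over $(S,B)$, program (6) satisfies*
$$P_e\le N\exp\Big(-\frac{cL}{\kappa^2(D\mu^2+\log N)^2}\Big)$$
*for every $L$ and every choice of variances in $[1,\kappa]$.*

*Proof.* On the event of Lemma 7, $|h\,d_j^\top s|\le1/4$. So Lemma 1 applies if $w_j^\top e<1/4$ off $S$ and $w_j^\top e>-1/4$ on $S$. Use Lemma 3 with $\rho=50\kappa b$ and a union bound. $\square$

By averaging, some fixed $B$ works for all but a fraction $1/N$ of the supports. As an example, DeVore's explicit matrices [20] have $N=M^3$ and coherence at most $5/\sqrt M$ whenever $\sqrt M>5$ is prime. For them the condition of [1] allows only $D=O(M)$, while Theorem 3 reaches order $M^2/\log M$.

## 4. LOWER BOUNDS

In this section decoders may be randomized and may know $A$, $D$ and $\kappa$. For a given decoder, let $\bar P$ be the average over supports of its smallest success probability over the variances allowed by A1.

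**Theorem 4.**

*(a) Suppose a Hadamard matrix of order $D\ge2$ exists, and let $\mu^2=1/D$. There is a matrix satisfying A2 and A3 for which two different supports, with unit variances, give identically distributed data.*

*(b) Let $16/\mu\le D\le\mu^{-2}$ and $0<\delta\le1/8$. There is a matrix satisfying A2 and A3 on which any decoder with $P_e\le\delta$ throughout A1 needs*
$$L\ge\tfrac14(\kappa D\mu^2)^2\log\frac{D\mu}{8\delta}.$$

*(c) For every matrix and decoder, if $16M\le D\le N/2$, then*
$$\bar P\le\frac14+\sqrt{\frac2N}\,\exp\Big(\frac{32LM^2}{\kappa^2D^2}\Big).$$
*If $8M^2\le D\le N/2$ and $\kappa\ge3$, then $\bar P\le\frac14+\frac2N$ for every $L$.*

*Proof.* In (a) and (b), A2 is arranged by taking a direct sum with a sufficiently large DeVore matrix. This keeps the coherence at most $\mu$.

(a) Take $[\,I\ \ Q/\sqrt D\,]$ with $Q$ a Hadamard matrix. Its two orthonormal bases give the same covariance.

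(b) Let $k$ be the largest power of two below $D$, so that $k\ge D/2$. Let $n=\lfloor k\mu/2\rfloor$, so that $n-1\ge D\mu/8$. Define $\alpha>0$ by $n\mu^2+(k-n)\alpha^2=1$. Then $0\le\alpha^2-\mu^2\le2/k$.

Take the columns of $\operatorname{diag}(\mu I_n,\alpha I_{k-n})Q$, with $Q$ Hadamard of order $k$, together with the first $n$ coordinate vectors. Two columns of the first kind have inner product at most $n(\alpha^2-\mu^2)\le\mu$ in modulus. The remaining inner products are $0$ or $\pm\mu$.

Under hypothesis $j\le n$, give variance 1 to the $j$-th coordinate vector. Give variance $\kappa$ to all columns of the first kind and to $D-1-k$ fixed columns of the DeVore block. On the first $k$ coordinates the covariance is diagonal, and the weak source multiplies its $j$-th entry by $1+x$, where $x=1/(\kappa k\mu^2)$. The Kullback-Leibler divergence between any two hypotheses is therefore $Lx^2/(2(1+x))$.

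Under hypothesis 1, some $j\ne1$ is returned with probability at most $\delta/(n-1)$. Under hypothesis $j$ it is returned with probability at least $1-\delta$. By data processing,
$$\frac{Lx^2}2\ge(1-\delta)\log\frac{n-1}\delta-\log2\ge\frac12\log\frac{n-1}\delta.$$
This gives (b).

(c) Draw a uniform $(D-1)$-set $U$, then a uniform $j\notin U$, and put $S=U\cup\{j\}$. Given $U$, there are $n>N/2$ choices of $j$.

Consider any vectors $\psi_1,\dots,\psi_N\in\mathbb R^k$ with $8k\le D$. Let $P$ project onto the row space of $[\psi_i]_{i\in S}$. Since $\operatorname{tr}P\le k$ and $j$ is uniform in $S$, we have $P_{jj}\le4k/D\le1/2$ with probability at least $3/4$. Now $\psi_j=\sum_{i\in S}P_{ij}\psi_i$ and $\sum_{i\ne j}P_{ij}^2=P_{jj}-P_{jj}^2$. On this event, therefore,
$$\psi_j=\sum_{i\in U}\zeta_i\psi_i,\qquad\|\zeta\|_2^2=\frac{P_{jj}}{1-P_{jj}}\le\frac{8k}D. \tag{12}$$

For the first claim take $\psi_i=a_i$, with variance $\kappa$ on $U$ and 1 at $j$. Let $\mathcal P_0$ be the law of the data without source $j$. Under (12), $a_j\in\operatorname{range}A_U$ and
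$$x\triangleq a_j^\top(\kappa A_UA_U^\top)^+a_j\le\frac{8M}{\kappa D}\le\frac12.$$
The likelihood ratio with respect to $\mathcal P_0$ has second moment $(1-x^2)^{-L/2}\le\exp(Lx^2)$. By Cauchy-Schwarz, the success probability is at most $\exp(Lx^2/2)\,\mathcal P_0(\text{output}=U\cup\{j\})^{1/2}$. For fixed $U$ these events are disjoint, so the square roots average to at most $n^{-1/2}$. Adding $1/4$ for the failure of (12) proves the claim.

For the second claim take $\psi_i=\phi_i$ and $k=M^2$. Under (12), give variance $2-\zeta_i\in[1,3]$ to each $i\in U$ and variance 1 to $j$. The covariance is $2A_UA_U^\top$, which does not depend on $j$. These cases contribute at most $1/n$ to the success probability. $\square$

Suppose $16\mu^{-3/2}\le D\le\mu^{-2}-1$, $\kappa D\mu^2\ge1/2$ and $\delta\le1/8$. Then $D\mu/8\ge(D\mu)^{1/4}\ge D^{1/12}$. By Theorems 2 and 4(b), the least number of snapshots that suffices for all matrices, supports and variances satisfying A1–A3 is
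$$\Theta\big((\kappa D\mu^2)^2\log(D/\delta)\big).$$

By Theorem 4(c), $\bar P\ge1/2$ requires $L\ge\frac1{64}(\kappa D/M)^2\log(N/32)$ for any matrix, provided $16M\le D\le N/2$. So the count in Theorem 3 has optimal order when $\mu^2=O(1/M)$ and $D\ge16M\log N$. The last part of Theorem 4(c), applied to DeVore matrices, shows that the sparsity range of Theorem 3 is optimal up to a factor $O(\log N)$.

## 5. CONCLUSION AND FUTURE WORK

For noiseless Gaussian sources, coherence guarantees recovery of every support for $D<\mu^{-2}$, and in general no further. The transition is abrupt. When $\mu^{-2}$ is a Hadamard order, $O(\kappa^2\log(D/\delta))$ snapshots suffice at $D=\mu^{-2}-1$, while on some matrices no number suffices at $D=\mu^{-2}$. Most supports remain recoverable up to order $\mu^{-4}/\log N$.

We have not obtained the bound of Theorem 2 in polynomial time when $L<D$, and we do not know whether the logarithm in the sparsity range of Theorem 3 is necessary. Measurement noise is also left open, since Step 1 relies on its absence.
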